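# Random Priorities Settle KV Cache Eviction, Regular Costs Keep It Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Language Model (LLM) servers store the key-value (KV) pairs of past queries in a prefix tree, from which only leaves can be evicted. For a cache of $B$ tokens and queries of at least $L$ tokens, Wu, Silwal and Zhang (2026) give the randomized competitive ratio $\Theta(\log(B-L))$, assuming that all misses cost the same. We strengthen this theorem in two ways. First, we show that the optimal ratio is **exactly $H_{B-L+1}$**, where $H_n$ is the $n$-th harmonic number. Second, we obtain the optimal logarithmic order when the cost of a token grows linearly with its position, as it does under self-attention, or polynomially with any fixed degree. Both results extend to batches. Some restriction on costs is necessary: there are nondecreasing position-dependent costs for which every randomized policy has ratio $\Omega((B-L)^{1/4})$.

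## 1 Introduction

An LLM server avoids recomputing a shared prefix by keeping its KV pairs in memory. A stored token is useful only together with the tokens before it, so the cache is a tree and must shrink from its leaves. The eviction policy chooses these leaves without knowing future queries.

Wu et al. (2026) analyze this choice by counting missed tokens. Write $K=B-L+1$. They place the competitive ratio of Leaf-LRU (L-LRU) between $K$ and $K+1$. Their main theorem gives a randomized marking policy, RLT, of logarithmic ratio, with a lower bound of the same order. The best explicit constant we know comes from Dallot et al. (2024), whose policy is $2H_{\min\{B,\ell\}}$-competitive on a tree with $\ell$ leaves.

These bounds leave the optimal ratio open, and they ignore the position of a miss. Recomputing the $d$-th token requires attention over its predecessors, at cost $\alpha+\gamma(d-1)$ (Zhang, 2026). Transferring a unit-cost guarantee to this setting loses a factor $1+\gamma(L_{\max}-1)/\alpha$, where $L_{\max}$ is the longest query length.

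This paper determines the optimal unit-cost ratio and removes that factor. Our contributions are as follows.

1. **The exact ratio.** Random Priority Eviction (RPE) is $H_{\min\{K,\ell-1\}}$-competitive for unit costs, and this is optimal. The bound extends to dependency DAGs and is always at most half the bound of Dallot et al. We also show that the ratio of L-LRU is exactly $K$.
2. **Position-dependent costs.** Exposed Token Eviction (ETE) is $O(H_K)$-competitive for attention costs, uniformly in $\alpha$, $\gamma$ and $L_{\max}$. For costs given by a degree-$p$ polynomial with nonnegative coefficients, it is $O(pH_K)$-competitive.
3. **A polynomial barrier.** Unrestricted costs force ratio $\Omega(K^{1/4})$. This separates prefix caching from weighted paging, where all costs admit a logarithmic ratio.

## 2 Background

**Paging.** With $k$ slots, the optimal deterministic ratio is $k$ (Sleator and Tarjan, 1985). The optimal randomized ratio is $H_k$ (Fiat et al., 1991; McGeoch and Sleator, 1991). Both lower bounds hold with only $k+1$ pages. Bansal et al. (2012) achieve $O(\log k)$ for arbitrary page costs.

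**Prefix Caching.** Zhang (2026) compares prefix trees with caches that may contain gaps. The two offline optima coincide for unit costs, but can differ by a factor of order $L_{\max}$ for attention costs. Weighted paging guarantees therefore do not transfer directly. Zhang also gives a deterministic $O(B)$-competitive policy for caches with gaps. Appendix B discusses further work and the origins of our techniques.

## 3 Problem Formulation and Theoretical Analysis

### 3.1 Online Eviction with Token Costs

Tokens are the nodes of a rooted forest. We write $v\preceq u$ if $v$ is an ancestor of $u$ or equals $u$, and $d(v)$ for the depth of $v$, with roots at depth 1. A set is *closed* if it contains all ancestors of its members. Each token has a cost $w(v)>0$, and $w(X)=\sum_{v\in X}w(v)$.

Closed sets $\Gamma_1,\dots,\Gamma_T$ of size at most $B$ arrive online. Starting from $S_0=\varnothing$, a policy chooses a closed cache $S_t\supseteq\Gamma_t$ with $|S_t|\le B$ and pays $w(S_t\setminus S_{t-1})$. Loading unrequested tokens is allowed but never helps, since such loads can be postponed.

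Let OPT be the optimal offline cost. A policy is *$\rho$-competitive* if, on every fixed sequence, its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the sequence. It is *strictly* $\rho$-competitive if that constant is zero.

**Arrival Models.** We consider the two settings of Wu et al.

- In the *single-query* setting, $\Gamma_t$ is a complete token path, consisting of a prompt and its response, of length at least $L$. We set $K=B-L+1$.
- In the *batch* setting, $\Gamma_t$ is the union of $\beta$ distinct such paths. It contains $L-1$ tokens of depth below $L$ and $\beta$ distinct endpoints of depth at least $L$. We set $K=B-L-\beta+2$.

In both settings,
$$B-|\Gamma_t|\le K-1. \tag{1}$$
We let $\ell$ be the number of leaves in the forest of requested tokens. We assume $\ell\ge2$, since otherwise no eviction is needed.

**Regular Costs.** For $\kappa\ge1$, the costs are *$\kappa$-regular* if
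$$w(u)\le2w(v)\qquad\text{whenever } v\preceq u \text{ and } d(v)>(1-1/\kappa)\,d(u).$$
Thus the cost at most doubles over the last $1/\kappa$ fraction of any path.

| Costs | $\kappa$ | Reason |
|---|---|---|
| Nonincreasing along paths | $1$ | $w(u)\le w(v)$ |
| Attention: $\alpha+\gamma(d-1)$ with $\alpha>0$, $\gamma\ge0$ | $2$ | $d(u)-1\le2(d(v)-1)$ |
| Degree $p\ge1$ in $d$, nonnegative coefficients | $2p$ | $(1-\frac1{2p})^p\ge\frac12$ |
| Arbitrary | $L_{\max}$ | the condition forces $v=u$ |

### 3.2 Limitations of Existing Eviction Policies

L-LRU evicts the least recently requested leaf outside the current request. Our first result closes the gap left by Wu et al. in both settings. All proofs appear in Appendix A.

**Theorem 1.** *For unit costs, the competitive ratio of L-LRU is exactly $K$.*

Randomization reduces the number of misses. However, a policy that only counts misses performs poorly once positions matter.

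**Proposition 2.** *Let $L=1$ and $B\ge2$. Suppose a single-query policy ignores costs and is $\rho$-competitive for unit costs. Then its ratio for $w(v)=d(v)$ is at least $(B-1)/(16\rho)$.*

Hence every such policy with a logarithmic unit-cost guarantee has ratio $\Omega(B/\log B)$ for these attention costs.

## 4 Methodology

Both of our policies manage a *virtual* cache, which need not be closed. Section 4.1 converts a virtual cache into a valid one, Sections 4.2 and 4.3 construct the virtual caches, and Section 4.4 gives lower bounds.

### 4.1 Repairing Gaps Online

The virtual cache $V_t$ lies inside a closed set $R_t$ of tracked tokens. We call the tokens of $R_t\setminus V_t$ *gaps*. For each gap, the real cache omits a distinct token at or below it.

**Lemma 3 (Repair).** *Let $\lambda\ge1$. Suppose that $R_t$ and $V_t$ are produced online, with $R_0=V_0=\varnothing$, and that*

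1. *$R_t$ is closed, $\Gamma_t\subseteq V_t\subseteq R_t\subseteq R_{t-1}\cup\Gamma_t$, and $|V_t|\le B$;*
2. *$w(u)\le\lambda w(v)$ whenever $v\in R_t\setminus V_t$, $u\in R_t$ and $v\preceq u$.*

*Then a deterministic online procedure produces valid caches of total cost at most $\lambda\sum_tw(V_t\setminus V_{t-1})$. This holds for any partial order $\preceq$.*

### 4.2 Random Priority Eviction

RPE partitions tokens into chains as they appear. The first child of a token joins its parent's chain, and every other token starts a new chain. This produces $\ell$ chains.

Each chain draws one independent exponential *key* of mean 1, shared by all its tokens. Tokens are ordered by increasing key, with ancestors first within a chain. For a matroid $M$ on tokens, let $G(M)$ be the greedy basis in this order.

> **Algorithm 1: RPE**
>
> Start with the matroid $M_0$ of rank function $r_0\equiv0$. On request $\Gamma_t$:
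>
> 1. Contract $\Gamma_t$ in $M_{t-1}$, truncate to rank at most $B-|\Gamma_t|$, and take the direct sum with the free matroid on $\Gamma_t$. The resulting matroid $M_t$ has rank function
> $$r_t(X)=|X\cap\Gamma_t|+\min\{B-|\Gamma_t|,\ r_{t-1}(X\cup\Gamma_t)-r_{t-1}(\Gamma_t)\}. \tag{2}$$
> 2. Set $V_t=G(M_t)$, and let $R_t$ contain all tokens seen so far.
> 3. Apply Lemma 3.

Unseen tokens are loops, so their keys are not needed. The policy does not need to know $L$ or $\ell$.

**Theorem 4 (Unit Costs).** *RPE is strictly $H_{\min\{K,\ell-1\}}$-competitive in both settings. For single queries, the same bound holds when each path is revealed one token at a time.*

**Corollary 5 (Dependencies).** *For unit costs and any known dependency DAG whose reachability order has width $\ell\ge2$, there is a strictly $H_{\min\{B,\ell-1\}}$-competitive policy.*

### 4.3 Exposed Token Eviction

With unequal costs, a cheap gap may force the eviction of an expensive descendant. ETE creates gaps only where this loss is bounded. Given a closed set $R$, call $v\in R$ *exposed* if
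$$w(u)\le2w(v')\qquad\text{for all } v\preceq v'\preceq u \text{ with } u\in R.$$
Leaves of $R$ are exposed, and so are all descendants in $R$ of an exposed token. The next lemma shows that an offline policy cannot free much space without also giving up exposed tokens.

**Lemma 6 (Exposure).** *If the costs are $\kappa$-regular and $R,O$ are finite closed sets, then at least $|R\setminus O|/\kappa$ tokens of $R\setminus O$ are exposed in $R$.*

ETE gives each $v\in R$ an age $a(v)$. With $H_0=0$, define
$$z(v)=\max\{z:H_z\le a(v)\},\qquad \widehat w(v)=\max\{w(u):u\in R,\ u\succeq v\}.$$
It maintains virtual caches $V^1,\dots,V^K\subseteq R$, with $v$ present in exactly $K-z(v)$ of them. Copies are added and deleted by Lemma 12 in the appendix, which keeps the sizes of these caches within one of each other.

> **Algorithm 2: ETE**
>
> Draw $i^*$ uniformly from $\{1,\dots,K\}$, and start with $R=\varnothing$. On request $\Gamma_t$:
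>
> 1. Add $\Gamma_t$ to $R$. Set the age of each $v\in\Gamma_t$ to zero and bring its number of copies to $K$.
> 2. While $\sum_{v\in R}(K-z(v))>KB$, run a continuous clock $\tau$:
>    - Let $A$ be the set of exposed tokens in $R\setminus\Gamma_t$.
>    - Increase $a(v)$ at rate $1/\widehat w(v)$ for every $v\in A$.
>    - When $z(v)$ increases, delete one copy of $v$. When $z(v)=K$, remove $v$ from $R$.
> 3. Apply Lemma 3 to $R$ and $V^{i^*}$.

The policy does not use $\kappa$, and $i^*$ is its only random choice. It tracks at most $KB$ tokens between requests.

**Theorem 7 (Regular Costs).** *For $\kappa$-regular costs, ETE is strictly $(72\kappa H_K+10)$-competitive in both settings.*

### 4.4 Lower Bounds

**Theorem 8.** *Fix any cost that depends only on position. For single queries on forests with at most $\ell$ leaves, every randomized policy has ratio at least $H_{\min\{K,\ell-1\}}$. For batches on unrestricted forests, every randomized policy has ratio at least $H_K$.*

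The optimal unit-cost ratios are therefore $H_{B-L+1}$ for single queries and $H_{B-L-\beta+2}$ for batches. For attention costs, the optimal ratio is $\Theta(H_K)$ in both settings.

Theorem 8 uses the construction of Wu et al. with a corrected harmonic index. Their appendix reports $H_{B-L+2}$, and Dallot et al. report $H_\ell$ when $\ell\le B$. Both indices are one too large. For example, if $B=L$ or the tree has two leaves, all evictions are forced and the ratio is 1. Their asymptotic statements are unaffected.

Finally, regularity cannot be dropped from Theorem 7.

**Theorem 9 (Arbitrary Costs).** *Let $m\ge1$ be an integer with $(65m^2)^2\le B-L+1$. There are a tree and a nondecreasing, two-valued cost function of position for which every randomized single-query policy has ratio at least $m/16$. In particular, the optimal ratio for arbitrary costs is $\Omega((B-L)^{1/4})$.*

For $L=1$ and $B=(65m^2)^2$, this tree has depth $65m^2+2$. Its costs are then $\kappa$-regular with $\kappa=\Theta(m^2)$. The ratio is $\Omega(\sqrt\kappa)$ although $H_K=O(\log\kappa)$, so a polynomial dependence on $\kappa$ is necessary.

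## 5 Limitations and Conclusion

Prefix caching has an exact harmonic ratio for unit costs, a logarithmic ratio for attention costs, and a polynomial lower bound for unrestricted costs.

Our results concern eviction on one worker, and we report no experiments. RPE uses the request history, and the constant for ETE is not optimized. Batches are assumed to be revealed whole. If a response is revealed token by token, ETE can be run on its successive prefixes, but $L$ must then be the shortest prompt length.

We do not determine the exact dependence on $\kappa$ or the optimal exponent for arbitrary costs. The ratio between the two costs in Theorem 9 is exponential in $m^2$, so that theorem does not settle polynomially bounded costs.

## Appendix A: Theoretical Proofs

Throughout, $O_t$ is the cache of a fixed optimal offline policy. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

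### A.1 Existing Eviction Policies

**Proof of Theorem 1.** Divide the requests greedily into maximal phases containing at most $B$ distinct tokens.

Within a phase, L-LRU never evicts a token already requested in that phase. Indeed, when an eviction is needed, some cached token has not been requested in the phase. Requests are closed, so the same holds for a cached leaf at or below it. That leaf is older than every token requested in the phase.

Let $Q$ be the token set of a nonfinal phase, $\Gamma$ its first request, and $\Gamma'$ the first request of the next phase. Put $c=|Q\cup\Gamma'|-B\ge1$. Consider the requests after $\Gamma$, up to and including $\Gamma'$. By (1), L-LRU loads at most
$$|Q\cup\Gamma'|-|\Gamma|\le K-1+c\le Kc$$
tokens on them. After serving $\Gamma$, OPT lacks at least $c$ tokens of $(Q\cup\Gamma')\setminus\Gamma$, and it must load them in this interval.

These intervals are disjoint, and the remaining requests cost L-LRU at most $2B$. This proves the upper bound. The lower bound is due to Wu et al. and is recovered in Section A.5. ∎

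**Proof of Proposition 2.** Take a path $\Gamma$ of $B-1$ tokens and two further roots $x,y$. Let $s=\lceil2\rho\rceil+1\le4\rho$. A round requests $x,y$ alternately, $s$ times each, and then requests $\Gamma$. Repeat this for $n$ rounds.

Under unit costs, $\mathrm{OPT}\le2n+O(1)$, because one can omit the last token of $\Gamma$ during the short requests. A policy that holds all of $\Gamma$ throughout a round misses at least $2s-1\ge4\rho$ times. The given policy therefore does so in at most $n/2+O(1)$ rounds in expectation.

In every other round it loads the last token of $\Gamma$. Under $w=d$, its expected cost is thus at least $(B-1)n/2-O(1)$. Holding $\Gamma$ permanently costs at most $2sn+O(1)\le8\rho n+O(1)$. Let $n\to\infty$. ∎

### A.2 Repairing Gaps

**Proof of Lemma 3.** We maintain closed sets $S\subseteq R$, a set $Z\subseteq R$, and an injection
$$\phi:Z\to R\setminus S\qquad\text{with}\quad\phi(v)\succeq v.$$
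After request $t$, we will have $R=R_t$ and $Z=R_t\setminus V_t$. Let $F=R\setminus(S\cup\phi(Z))$. We use $w(F)$ as prepaid credit and process request $t$ in four steps.

*Step 1: Release.* Remove from $Z$ all tokens of $V_t$. Their images join $F$. By condition 2 at time $t-1$, the credit grows by at most $\lambda w((V_t\setminus V_{t-1})\cap R_{t-1})$.

*Step 2: Load.* Add $\Gamma_t$ to $R$ and $S$. Since $\Gamma_t$ is closed and disjoint from $Z$, it is also disjoint from $\phi(Z)$. Each loaded token therefore either leaves $F$, which pays for it, or lies in $(V_t\setminus V_{t-1})\setminus R_{t-1}$.

*Step 3: Evict.* Add the tokens $v\in R\setminus(V_t\cup Z)$ to $Z$ one at a time, as follows. Consider the bipartite graph with left side $Z+v$, right side $R$, and edges $(y,u)$ for $y\preceq u$. The identity matches the whole left side, so $\phi$ has an augmenting path from $v$.

Among the unmatched right vertices reachable from $v$ by alternating paths, choose a $\preceq$-maximal one, $u$. Every $u'\succ u$ in $R$ is adjacent to the last left vertex on the path to $u$. By maximality, $u'$ is matched, so $u'\notin S$. Thus $S-u$ is closed. Moreover $u\notin\Gamma_t$, because $u$ lies at or below a token outside $\Gamma_t$.

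Augment along the path and replace $S$ by $S-u$. The image of $\phi$ gains exactly $u$, so $F$ does not grow.

*Step 4: Forget.* The set $Y=R\setminus R_t$ lies in $Z$ and contains all descendants in $R$ of its members. Hence $\phi(Y)\subseteq Y$, and injectivity gives $\phi(Y)=Y$. Delete $Y$ from $R$ and $Z$. This leaves $S$ and $F$ unchanged.

Set $S_t=S$. It is closed, contains $\Gamma_t$, and has size at most $|R_t|-|Z|=|V_t|\le B$. The credit starts at zero and stays nonnegative, so summing the charges in Steps 1 and 2 gives the cost bound. ∎

### A.3 Competitive Ratio of RPE

The matroids $M_t$ and the chains depend only on the requests. For a matroid $M$ independent of the keys, define the potential
$$\Psi(M)=\mathbb E[\text{sum of the keys of the tokens in }G(M)].$$

We use two standard facts about greedy bases.

- A token belongs to $G(M)$ exactly when the earlier tokens do not span it. Hence $G(M/X)\subseteq G(M)$, and truncating $M$ keeps an initial part of $G(M)$.
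- The set $G(M)$ contains a basis of every initial segment of the order. Hence its $i$-th smallest key is at most the $i$-th smallest key of any basis. Comparison with a fixed basis gives $\Psi(M)\le\operatorname{rk}M$.

Put $c_t=|\Gamma_t|-r_{t-1}(\Gamma_t)$.

**Lemma 10.** *(a) $\sum_tc_t\le\mathrm{OPT}$. (b) If $v\prec u$ and $v\notin X$, then $r_t(X+u)\le r_t(X+v)$.*

*Proof.* (a) The nullity $\nu_t(X)=|X|-r_t(X)$ is nonnegative and monotone, and adding one token raises it by at most one. We have
$$r_{t-1}(O_t)-r_{t-1}(\Gamma_t)\le|O_t\setminus\Gamma_t|\le B-|\Gamma_t|,$$
so (2) gives $r_t(O_t)=r_{t-1}(O_t)+c_t$. Therefore
$$\nu_t(O_t)+c_t=\nu_{t-1}(O_t)\le\nu_{t-1}(O_{t-1})+|O_t\setminus O_{t-1}|.$$
Sum over $t$, using $\nu_0(O_0)=0$.

(b) We use induction on $t$; the case $t=0$ is immediate. If $v\in\Gamma_t$, then $r_t(X+v)=r_t(X)+1$, which suffices. Otherwise neither $v$ nor $u$ lies in the closed set $\Gamma_t$. Apply the induction hypothesis to $X\cup\Gamma_t$ in (2). ∎

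**Lemma 11.** *For a matroid $M$ and a closed set $\Gamma$, both independent of the keys,*
$$\Psi(M)-\Psi(M/\Gamma)\le\mathbb E\,|\Gamma\cap G(M)|.$$

*Proof.* Contract $\Gamma$ one chain at a time. Let $N$ be the current matroid, with rank function $r$. Let $C$ be the next chain, $\xi$ its key, and $Q=\Gamma\cap C$. Since $\Gamma$ is closed, $Q$ is an initial segment of $C$.

Fix all keys except $\xi$, and let $E_s$ be the set of elements of $N$ with key at most $s$. The function
$$g(s)=r((E_s\setminus C)\cup Q)-r(E_s\setminus C)$$
does not depend on $\xi$.

The basis $G(N)$ has $\operatorname{rk}N-r(E_s)$ tokens with key above $s$, whereas $G(N/Q)$ has $\operatorname{rk}N-r(E_s\cup Q)$. Their key sums therefore differ by
$$\int_0^\infty\big(r(E_s\cup Q)-r(E_s)\big)\,ds=\int_0^\xi g(s)\,ds.$$
Because $\xi$ is exponential, the expectation of this difference is $\int_0^\infty e^{-s}g(s)\,ds=\mathbb E\,g(\xi)$.

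Almost surely, $Q$ comes immediately after $E_\xi\setminus C$ in the greedy order. Thus $g(\xi)=|Q\cap G(N)|\le|Q\cap G(M)|$. Average over the other keys and sum over chains. ∎

**Proof of Theorem 4.** Let $q=\min\{K,\ell-1\}$. By Lemma 3 with $\lambda=1$, it suffices to bound the cost of the virtual cache.

*One request.* The set $V_t$ consists of $\Gamma_t$ and the first $B-|\Gamma_t|$ tokens of $G(M_{t-1}/\Gamma_t)\subseteq V_{t-1}$, or all of them if there are fewer. Let $e_t$ be the number of tokens discarded by this truncation, and let $\Delta_t$ be their expected key sum. Then
$$e_t=\max\{0,\ \operatorname{rk}M_{t-1}+c_t-B\}\le c_t,\qquad \operatorname{rk}M_t=\operatorname{rk}M_{t-1}+c_t-e_t.$$
Also $\Psi(M_t)=|\Gamma_t|+\Psi(M_{t-1}/\Gamma_t)-\Delta_t$. Lemma 11 now gives
$$\mathbb E|V_t\setminus V_{t-1}|=|\Gamma_t|-\mathbb E|\Gamma_t\cap V_{t-1}|\le\Psi(M_t)-\Psi(M_{t-1})+\Delta_t. \tag{3}$$

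*The discarded keys.* We claim that $\Delta_t\le e_tH_q$. Assume $e_t>0$, and fix a basis $J$ of $M_{t-1}/\Gamma_t$ independently of the keys.

First, $J$ avoids some chain. Since $c_t>0$, some $v\in\Gamma_t$ is spanned by $\Gamma_t-v$ in $M_{t-1}$. Every token $u\notin\Gamma_t$ on the chain of $v$ satisfies $u\succ v$. By Lemma 10(b), $u$ is also spanned by $\Gamma_t-v$, so it is a loop after contraction.

Next, write $J=Y\cup\{y_1,\dots,y_{e_t}\}$ with $|Y|=B-|\Gamma_t|\le K-1$, again independently of the keys. The discarded key sum is at most the sum of the $e_t$ largest keys in $J$. That sum is at most
$$\sum_{i=1}^{e_t}\big(\text{largest key in }Y+y_i\big).$$
To see this, assign each $y_i$ among the $e_t$ largest tokens to term $i$, and assign those from $Y$ to the remaining terms.

Each set $Y+y_i$ meets at most $q$ chains. The maximum of $q$ independent mean-one exponentials has expectation $H_q$, which proves the claim.

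*Summation.* We have $\Psi(M_0)=0$ and $\Psi(M_T)\le\operatorname{rk}M_T=\sum_t(c_t-e_t)$. Summing (3) and applying Lemma 10(a), the expected cost is at most
$$\sum_t(c_t-e_t)+H_q\sum_te_t\ \le\ H_q\sum_tc_t\ \le\ H_q\cdot\mathrm{OPT}.$$

*Token-by-token arrival.* Run RPE on the successive prefixes of each path. This does not increase OPT. Neither (3) nor Lemma 10 uses a lower bound on request size, so it remains to bound the discarded keys over a whole path $\Gamma$.

Let $M$ be the matroid before the path starts, and let $P$ be the longest prefix of $\Gamma$ that is independent in $M$. The steps through $P$ discard nothing. They leave the direct sum of $M/P$ and the free matroid on $P$.

The next token, if there is one, is spanned by $P$ in $M$. By Lemma 10(b), so are all later tokens of $\Gamma$. They are loops of $M/P$, and contracting them does not affect its greedy basis. The remaining steps therefore discard, in total, the tokens after the first $B-|\Gamma|$ in $G(M/P)=G(M/\Gamma)$. These are exactly the tokens discarded when $\Gamma$ arrives whole, so the claim above applies to their total. ∎

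**Proof of Corollary 5.** By Dilworth's theorem, an order of width $\ell$ can be partitioned into $\ell$ chains. Run RPE with these chains and $L=1$. The proof for whole requests uses only that requests are closed and that each chain is totally ordered. ∎

### A.4 Competitive Ratio of ETE

**Proof of Lemma 6.** Link each nonleaf of $R$ to a child whose subtree in $R$ reaches the greatest depth. This partitions $R$ into paths ending at leaves.

Consider one such path, with its leaf at depth $h$. All descendants in $R$ of its tokens have depth at most $h$. Let $v$ lie on the path with $d(v)>(1-1/\kappa)h$. Whenever $v\preceq v'\preceq u\in R$, we have $d(v')>(1-1/\kappa)d(u)$. By regularity, $v$ is exposed.

Since $O$ is closed, $R\setminus O$ meets the path in its last $j$ tokens, for some $j\le h$. At least $\min\{j,\lceil h/\kappa\rceil\}\ge j/\kappa$ of them are exposed. Sum over the paths. ∎

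The next lemma is a discrete form of the rounding of Bansal et al. (2012).

**Lemma 12.** *Initially empty sets $V^1,\dots,V^K$ can be maintained online under additions and deletions of single copies of tokens, so that their sizes differ by at most one. The tokens placed into sets cost at most $5w(v)$ in total when a copy of $v$ is added, and at most $4w(v)$ when one is deleted.*

*Proof.* Put $v$ in class $j$ if $2^{j-1}<w(v)\le2^j$. Let *level $j$* be the vector whose $i$-th entry counts the tokens of class at least $j$ in $V^i$. We keep every level *balanced*, meaning that its entries differ by at most one. The lowest level records the sizes of the sets.

To add a copy of $v$, of class $h$, place it in any set that lacks it. Then process $j=h,h-1,\dots$ down to the lowest class seen. We maintain the following invariant before processing $j$: all higher levels are balanced, and each level at most $j$ equals its old value plus one unit at a common index $i$.

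If level $j$ is unbalanced, its $i$-th entry exceeds a smallest entry, at index $i'$, by two. Level $j+1$ is balanced, so $V^i$ has more class-$j$ tokens than $V^{i'}$. Move one that $V^{i'}$ lacks from $V^i$ to $V^{i'}$. The extra unit passes to $i'$ on all levels at most $j$. Level $j$ becomes balanced, and higher levels are unchanged.

Deletion is symmetric, with the missing unit passed to a largest entry. In either case, at most one token of each class $j\le h$ moves. The moves cost at most $\sum_{j\le h}2^j<4w(v)$. ∎

**Proof of Theorem 7.**

*Invariants.* We show that $R$ stays closed, that $a(v)\le a(u)$ whenever $v\preceq u\in R$, and that every token of positive age is exposed.

A request resets a closed set to age zero. It changes neither the subtree of a token outside that set nor the ages in that subtree. All three properties are therefore preserved.

While the clock runs, suppose $v\in A$ and $v\preceq u\in R$. Then $u\in A$ and $\widehat w(u)\le\widehat w(v)$, so $u$ ages at least as fast as $v$. Descendants thus leave $R$ no later than their ancestors. Removing tokens does not destroy the exposure of those that remain.

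*Validity.* Let $D=|R|-B$. The loop condition is equivalent to
$$\sum_{v\in R}z(v)<KD. \tag{4}$$
While it holds, $D\ge1$, so $R$ has a leaf outside $\Gamma_t$ and $A\neq\varnothing$. Only finitely many copies can be deleted, so the loop terminates.

At termination, the virtual caches have average size at most $B$. By Lemma 12, each has size at most $B$, and each contains $\Gamma_t$. Every gap has positive age and is therefore exposed. Hence Lemma 3 applies to each virtual cache with $\lambda=2$.

*Cost of deletions.* Let $W^+$ and $W^-$ be the total costs of the copies added and deleted, excluding the moves made by Lemma 12.

To raise $z(v)$ from $z$ to $z+1$, the age of $v$ must grow by $1/(z+1)$. This requires at least $w(v)/(z+1)$ clock time in $A$. Consequently,
$$W^-\le\int\sum_{v\in A}(z(v)+1)\,d\tau.$$
By (1), $|A|\le|R|-|\Gamma_t|\le D+K-1\le KD$. Together with (4), this gives
$$W^-\le2K\int D\,d\tau. \tag{5}$$

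*Comparison with OPT.* During request $t$, the set $R\setminus O_t$ has at least $D$ tokens and is disjoint from $\Gamma_t$. Lemma 6 gives $D\le\kappa|A\setminus O_t|$.

Fix a token $v$, and start a new time interval at each request containing $v$. While $v\in A$, it is exposed and ages at rate at least $1/(2w(v))$. It therefore spends at most $2w(v)H_K$ clock time in $A$ per interval.

OPT holds $v$ at the start of each interval. So $v$ can belong to $A\setminus O_t$ only during intervals in which OPT evicts it. Since OPT starts empty, it evicts $v$ no more often than it loads it. Summing over $v$ gives
$$\int D\,d\tau\le\kappa\int|A\setminus O_t|\,d\tau\le2\kappa H_K\cdot\mathrm{OPT}. \tag{6}$$

*Total cost.* By (5) and (6), $W^-\le4K\kappa H_K\cdot\mathrm{OPT}$. The difference $W^+-W^-$ is the cost of the copies present at the end. It is at most $K\cdot\mathrm{OPT}$, because OPT loads every requested token at least once.

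By Lemma 12, the average cost of a virtual cache is at most
$$\frac{5W^++4W^-}{K}\le(36\kappa H_K+5)\cdot\mathrm{OPT}.$$
The index $i^*$ is uniform, and repair at most doubles the cost. ∎

### A.5 Lower Bounds

**Proof of Theorem 8.** For single queries, let $q=\min\{K,\ell-1\}$. Use a common prefix of $B-q$ tokens followed by one of $q+1$ leaves. Each path has length $B-q+1\ge L$. The prefix must always be cached, so $q+1$ leaves of equal cost compete for $q$ slots.

For batches, use a common prefix of $L-1$ tokens and $B-L+2$ leaves. Each batch contains $\beta-1$ fixed paths and one other path. Then $K+1$ leaves of equal cost compete for $q=K$ slots.

Both instances are paging with $q$ slots and $q+1$ pages. There, every randomized policy has ratio at least $H_q$ (Fiat et al., 1991). Every deterministic policy has ratio at least $q$ (Sleator and Tarjan, 1985), and taking $q=K$ completes Theorem 1. ∎

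**Proof of Theorem 9.** Put $n=65m^2$ and $1/\varepsilon=n\big((2m+1)2^n+2\big)$.

*The tree.* Start with a common prefix of $B-n^2+1\ge L$ tokens. Attach $n$ *branches*, each consisting of a *stem* of $n$ tokens followed by one *tip*. Tips cost 1 and all other tokens cost $\varepsilon$. This cost is a nondecreasing function of position.

Every request includes the common prefix, which leaves $n^2-1=(n-1)(n+1)$ slots. The cache can therefore hold all but one complete branch, but it cannot hold all the stems. In particular, some tip is always absent.

*Tests.* To *test* a nonempty set $C$ of branches, request the stems of $C$ in turn, without their tips. Repeat this sweep $m^2/\varepsilon$ times.

Suppose a policy holds every tip outside $C$ from just before the test until its end. It then holds their stems, so before each sweep it lacks a token in some stem of $C$. It pays at least $m^2$ during the test.

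*A family of hidden sets.* There are $m$-element sets of branches $X_\pi$, indexed by $\pi\in\{0,1\}^{2m}$, such that any $m$ of them with distinct indices have a union of size at least $m^2/2$.

To construct them, split the branches into $m$ groups of size $65m$. Each $X_\pi$ independently chooses a uniform branch from each group. For $m$ fixed indices, reveal the $m^2$ choices in sequence. Each repeats an earlier choice with conditional probability at most $1/65$. More than $m^2/2$ repeats therefore occur with probability at most $2^{m^2}65^{-m^2/2}$. There are at most $4^{m^2}$ choices of indices, so the total failure probability is at most $(8/\sqrt{65})^{m^2}<1$.

*The requests.* The input consists of independent phases. In each phase, draw $\sigma\in\{0,1\}^{2m}$ uniformly, and let $F_s$ be the set of strings that agree with its first $s$ bits.

In stage $s=0,\dots,2m$, test, in a fixed order, every nonempty $C$ that contains no $X_\pi$ with $\pi\in F_s$. End the phase by requesting the complete branches $1,\dots,n$.

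*Offline cost.* After an initial load, the offline policy begins each phase lacking only branch 1. During the test of $C$, it omits the tips of $X_\sigma$ and the stem of one branch in $X_\sigma\setminus C$. Such a branch exists because $\sigma\in F_s$. During the final requests, it first omits only branch $n$, and for the last request it omits only branch 1.

It loads at most $m+2$ tips and $(2m+1)2^n+2$ stems. Its cost per phase is thus at most $m+3$.

*Online cost.* Fix a deterministic policy and condition on the earlier phases. Let $C_s$ contain the branches whose tips are absent at some moment from the start of the phase through the end of stage $s$. These sets are nonempty and nested, and $C_s$ depends only on the first $s$ bits of $\sigma$.

All tips are requested at the end of the phase, so the policy pays at least $|C_{2m}|$. If some $C_s$ contains no $X_\pi$ with $\pi\in F_s$, then $C_s$ is tested in stage $s$. The policy holds all tips outside $C_s$ throughout that test, so it pays at least $m^2$.

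Define strings $g_s\in F_s$ as follows. If $s>0$ and $g_{s-1}\in F_s$, keep $g_s=g_{s-1}$. Otherwise choose the first $\pi\in F_s$ with $X_\pi\subseteq C_s$, or the first string of $F_s$ if there is none.

The string $g_{s-1}$ depends only on the first $s-1$ bits. It is therefore replaced at stage $s$ with conditional probability exactly $1/2$, and a replaced string never returns. With probability at least $1/2$, there are at least $m$ replacements.

On this event, either the policy pays $m^2$ in a test, or $C_{2m}$ contains $m$ sets of the family with distinct indices. In both cases it pays at least $m^2/2$. Its expected cost per phase is thus at least $m^2/4$.

Averaging over internal randomness gives the same bound for randomized policies. As the number of phases grows, additive constants become negligible, and the competitive ratio is at least
$$\frac{m^2}{4(m+3)}\ge\frac m{16}.$$
Taking $m=\lfloor(B-L+1)^{1/4}/9\rfloor$ gives the asymptotic statement. ∎

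## Appendix B: Extended Related Work

**Optimal Randomized Paging.** Koutsoupias and Papadimitriou (2000) describe the layered structure of optimal paging configurations, which (2) expresses in matroid form for set requests. Choosing a configuration greedily in random order is the idea behind Equitable (Achlioptas et al., 2000), and OnlineMin implements it with priorities (Brodal et al., 2015). Lemma 11 adapts a relation between expected optima and participation probabilities that is used for exponential random assignment (Linusson and Wästlund, 2004). Our analysis adds the dependence on request size, the sharing of keys along chains, and online repair. For unit costs, Lemma 3 is an online counterpart of the offline equivalence of Zhang (2026).

**Weighted and Structured Caching.** The aging rule and rounding in ETE follow Bansal et al. (2012). Maintaining a uniform distribution over a small collection of caches follows Adamaszek et al. (2012). Restricting aging to exposed tokens is what permits comparison with the prefix-closed optimum. Bienkowski et al. (2017) study tree caching in which requests may bypass the cache. Qin and Etesami (2020) study set requests with one charge per missed request.

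**Online Covering.** Doron-Arad and Naor (2024) reduce online set cover to paging with supermodular capacity constraints. Unconditional randomized lower bounds for set cover were proved by Doron-Arad and Naor (2026) and Levin (2026). The former obtain the square-root bound that the hidden-set game in Theorem 9 also yields, and we include a direct argument for completeness. The new step in Theorem 9 is that path requests in a single prefix tree can enforce the covering constraints.
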